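\documentclass{article}
\usepackage[a4paper,total={6.1in,8.2in}]{geometry}
\usepackage{algorithm,algorithmic}
\usepackage{bm,amsmath,amssymb,amsthm}
\usepackage[hyphens]{url}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Rl}{R_{\rm lin}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{The Optimal Convergence Rate of Stochastic Solvers\\ for Large-scale Systems of Random Quadratic Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
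\maketitle

\begin{abstract}
Stochastic solvers for the phaseless equations $\psi_i\approx|\langle\bm a_i,\bm x\rangle|$, $1\le i\le m$, read one equation per iteration, revisit equations, and store far fewer than $n^2$ bits, where $\bm x\in\mathbb R^n$. This paper determines how fast any such solver can converge on Gaussian data. The solver may perform arbitrary computations with $o(n^2)$ bits of memory, and may visit the equations in any data-independent order. After $T=\mathcal O(n)$ reads, it reduces the mean-square error of a warm start by a factor of at most $(1+o(1))Z_T$, where $Z_T$ obeys an explicit scalar recursion. A message-passing scheme with $\mathcal O(n)$ cost per read attains this factor for linear equations, and for phaseless ones as the warm start improves. The noise may be arbitrarily weak, though not zero. As it vanishes, $Z_T$ becomes the generating function of the distinct subsequences of the sampling order, evaluated at $1/n$. With $m=\alpha n$, the best contraction per read is then $1-\nu/n$, where $\nu=1-1/\alpha$ for uniform sampling and $\nu=1-e^{-\alpha\nu}$ for cyclic sampling. No order beats the cyclic one. The result also yields a superlinear time-space lower bound for $\mathcal O(n)$ stored Gaussian equations, which answers a question of Sharan, Sidford, and Valiant for data-independent access.
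\end{abstract}

\noindent\textbf{Keywords:} Phase retrieval, Kaczmarz algorithm, time-space tradeoffs, message passing.

\section{Introduction}

Suppose that a signal $\bm x\in\mathbb R^n$ is to be found from the magnitudes
\begin{equation}\label{eq:quad}
\psi_i=|\bm a_i^\T\bm x+\eta_i|,\qquad 1\le i\le m
\end{equation}
where the $\bm a_i\sim\cN(\bm 0,\bm I_n)$ are independent and the $\eta_i$ are small perturbations. A number $m=\mathcal O(n)$ of equations suffices, but for large $n$ they do not fit in working memory. Stochastic truncated amplitude flow (STAF), due to Wang, Giannakis, and Chen~\cite{staf}, addresses this by fetching one randomly chosen equation per iteration and storing $\mathcal O(n)$ numbers. Its stated guarantee is a contraction of the mean-square error by $1-\nu/n$ per iteration. This amounts to $\mathcal O(n\log(1/\epsilon))$ reads for accuracy $\epsilon$, a cost described in~\cite{staf} as order-optimal.

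No matching lower bound is given there, and without a memory constraint none holds: a solver can read each equation once and keep it. So the question is what the \emph{best} solver with limited memory can do. Is the factor $\log(1/\epsilon)$ necessary? How large can $\nu$ be? Is random sampling the right way to visit the equations? These three questions are answered here, with exact constants.

\emph{Notation.} Vectors and matrices are boldface, $\T$ denotes transposition, and $[m]:=\{1,\dots,m\}$. The symbol $\|\cdot\|$ is the Euclidean or the operator norm, and $\bm P_\cV$ is the orthogonal projector onto a subspace $\cV$. Also ${\rm dist}(\bm z,\bm x):=\min\|\bm z\pm\bm x\|$ and $\log_+:=\max(\log,0)$. Unless stated otherwise, $C$ is a universal constant that may change from line to line.

\subsection{Prior Art}

Truncated gradient methods solve \eqref{eq:quad} at a linear rate from $\mathcal O(n)$ equations~\cite{twf,taf}. Methods that use one equation per step include STAF~\cite{staf} and phaseless versions~\cite{tv,jg} of the randomized Kaczmarz algorithm~\cite{sv}. All of these results are upper bounds.

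Sharp lower bounds are known when the data are accessed only through matrix-vector products. In that model, approximate message passing is optimal among first-order methods~\cite{cmw}, and Krylov methods are optimal for linear systems~\cite{dem}. Such bounds do not cover a solver that sees a whole equation and may compute anything from it.

Bounds that restrict only the memory follow Raz's work on parity learning~\cite{raz}. For Gaussian linear equations that are each seen \emph{once}, Sharan, Sidford, and Valiant~\cite{ssv} proved that subquadratic memory forces $\Omega(n\log\log(1/\epsilon))$ samples for small $\epsilon$; see also~\cite{dks}. This was recently improved to the optimal order $\Omega(n\log(1/\epsilon))$~\cite{oai}. Multi-pass bounds are known for parity learning~\cite{ltwy} and tensor problems~\cite{dh}, with the same order used in every pass. Section~1.1 of~\cite{ssv} asks what happens when $\mathcal O(n)$ equations sit in read-only storage and the solver is charged for each download, and poses the problem of proving any nontrivial gap there. This is the setting of STAF. Table~\ref{tab:prior} summarizes the comparison.

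\begin{table}[h]
\centering
\caption{Lower bounds on the number of equations read}\label{tab:prior}\vspace{.4em}
\begin{tabular}{c|c|c|c}
\hline
Work & Access to the equations & Restriction & Bound\\\hline
\cite{cmw} & full matrix-vector products & first-order method & exact error\\\hline
\cite{ssv} & each seen once & memory & $\Omega(n\log\log(1/\epsilon))$\\\hline
\cite{oai} & each seen once & memory & $\Omega(n\log(1/\epsilon))$\\\hline
This paper & reused, any data-independent order & memory & exact error\\\hline
\end{tabular}
\end{table}

The usual reductions to communication complexity fail under random reuse. If the memory is broadcast after every read, then $\Omega(n^2)$ bits are sent. If time is cut into long segments, then the segments share equations. Lower bounds for branching programs avoid the sharing by fixing all inputs except a small fraction~\cite{am,bjs}. In an overdetermined system, however, the fixed equations already determine $\bm x$.

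\subsection{This Paper}

A scalar $Z_T$ is attached to every sampling order of length $T$. Theorem~\ref{thm:lower} shows that no solver with subquadratic memory reduces the mean-square error by a factor essentially larger than $Z_T$. Theorem~\ref{thm:upper} shows that a simple solver attains $Z_T$.

The lower bound has two parts. First, an identity of van Trees type~\cite{gl} shows that an estimator which beats $Z_T$ has an error correlated with an explicit polynomial in the data. Each term of this polynomial propagates the noise through a sequence of equations that the sampling order never visits in that sequence. Second, no solver with small memory can correlate with this polynomial, \emph{even if it is told $\bm x$ and the noise}. Since $\bm x$ no longer needs to be hidden, most equations can now be fixed, and the obstacle above disappears.

Several ingredients are borrowed. Grouping inputs by the segments that read them comes from~\cite{am,bjs}, and the second part resembles round elimination for pointer chasing~\cite{nw}. Expansions of message passing over paths appear in~\cite{blm}. The matching solver is a linear instance of message passing with sequential or partial updates~\cite{swamp,opamp}. The main contribution is the lower bound.

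\emph{Paper outline.} Section~\ref{sec:alg} defines the model, the recursion, and the solver. Section~\ref{sec:main} states the results, and Section~\ref{sec:orders} evaluates them for standard orders. Section~\ref{sec:proof} proves the lower bound. The supporting proofs are in the appendices.

\section{Algorithm: Asynchronous Amplitude Flow}\label{sec:alg}

\subsection{Stochastic Solvers with Limited Memory}

A warm start $\bm z_0$ with $\|\bm z_0\|=1$ is given for free. For known $0<\rho\le1/8$ and $\sigma>0$, let
\begin{equation}\label{eq:model}
\bm x=\bm z_0+\rho\bm h/\sqrt n,\qquad \eta_i=\rho\sigma\xi_i
\end{equation}
where $\bm h\sim\cN(\bm0,\bm I_n)$, $\bm\xi\sim\cN(\bm0,\bm I_m)$, and the $\bm a_i$ are independent. A solver may ignore $\bm z_0$, so the lower bounds also cover methods that compute their own initialization.

A \emph{sampling order} is a sequence $(i_1,\dots,i_T)\in[m]^T$. It is either fixed or drawn independently of the data; in the second case all statements hold conditionally on it. Write $\tau:=T/n$. A \emph{solver with $S$ bits} has states $M_t\in\{0,1\}^S$ and an output $\bm z$ given by
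\[
M_0=f_0(\omega),\qquad M_t=f_t(M_{t-1},\bm a_{i_t},\psi_{i_t},\omega),\qquad \bm z=f(M_T,\omega).
\]
The seed $\omega$ is independent of the data and has unlimited size. The maps are arbitrary measurable functions, and may depend on the whole order. The risk of the solver is
\[
R:=\rho^{-2}\,\E\,{\rm dist}^2(\bm z,\bm x).
\]

Restoring the signs in \eqref{eq:quad} gives the \emph{linear model}
\begin{equation}\label{eq:lin}
b_i=\bm g_i^\T\bm h+\sigma\xi_i,\qquad \bm g_i:=\bm a_i/\sqrt n
\end{equation}
in terms of which $\psi_i=|\bm a_i^\T\bm z_0+\rho b_i|$. A solver for this model reads $(\bm g_{i_t},b_{i_t})$, outputs $\hat{\bm h}$, and has risk $\Rl:=\E\|\hat{\bm h}-\bm h\|^2/n$. Equations will also be called rows.

\subsection{The Precision Recursion}

Let $\ell_t(i)$ be the last time up to $t$ at which row $i$ is read, with $\ell_t(i)=0$ if there is none. Define $Z_0:=1$ and
\begin{equation}\label{eq:Z}
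Z_t:=1+\frac1n\sum_{i:\,\ell_t(i)\ge1}F\big(Z_{\ell_t(i)-1}\big),\qquad F(z):=\frac{z}{1+\sigma^2z}.
\end{equation}
Thus each row contributes a precision that is set by the quality of the estimate when the row was last read. By induction, $Z_{t-1}\le Z_t\le(1+1/n)Z_{t-1}$. In particular $Z_T\le e^\tau$.

Two coarser versions will be used. Fix $0<\kappa\le1/9$ and $n\ge2/\kappa$. Cut time into $N:=\lceil2(1+\tau)/\kappa\rceil$ consecutive \emph{windows} of at most $\kappa n$ reads each. For $1\le r\le s$, let $\cI_{r,s}$ consist of the rows whose last read within the first $s$ windows lies in window $r$. Let $\cI_{0,s}$ consist of the rows not read in these windows. Put $Z_0^\pm:=1$ and
\begin{equation}\label{eq:Zpm}
Z_s^-=1+\sum_{r=1}^s\frac{|\cI_{r,s}|}{n}F(Z_{r-1}^-),\qquad
Z_s^+=1+\sum_{r=1}^s\frac{|\cI_{r,s}|}{(1-\kappa)n}F(Z_r^+).
\end{equation}
The second equation has a unique positive solution $Z_s^+$, because $F$ is $1$-Lipschitz on $[0,\infty)$. The following is proved in Appendix~B.

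\begin{lemma}\label{lem:sand}
It holds that $Z_N^-\le Z_T\le Z_N^+\le e^{70\kappa(1+\tau)}Z_N^-$.
\end{lemma}

\subsection{The Message-passing Stage}

Algorithm~\ref{alg} stores one scalar per visited row and one vector per window. It uses $\mathcal O(n)$ operations per read, and $\mathcal O(Nn)$ more at the end of each window.

\begin{algorithm}[h]
\caption{Asynchronous amplitude flow}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Input:} $\bm z_0$, $\rho$, $\sigma$, the sampling order, and its windows.
\STATE {\bf Initialize} $\hat{\bm h}_0=\bm y=\bm0$, and $\lambda_i=0$ for all $i$.
\FOR{$s=1$ to $N$}
\FOR{each row $i$, at its first read in window $s$}
\STATE $\hat b_i=\big(\psi_i\,{\rm sign}(\bm a_i^\T\bm z_0)-\bm a_i^\T\bm z_0\big)/\rho$ \quad (in the linear model, $\hat b_i=b_i$)
\STATE $\lambda=F(Z_{s-1}^-)\big(\hat b_i-\bm g_i^\T\hat{\bm h}_{s-1}+\lambda_i/Z_{s-1}^-\big)$
\STATE $\bm y\leftarrow\bm y+(\lambda-\lambda_i)\bm g_i$, and then $\lambda_i\leftarrow\lambda$
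\ENDFOR
\STATE $\hat{\bm h}_s=\big(\bm y+\frac1n\sum_{r=1}^s|\cI_{r,s}|F(Z_{r-1}^-)\hat{\bm h}_{r-1}\big)/Z_s^-$
\ENDFOR
\STATE {\bf Output:} the projection $\hat{\bm h}$ of $\hat{\bm h}_N$ onto $\{\|\cdot\|\le2\sqrt n\}$, and $\bm z=\bm z_0+\rho\hat{\bm h}/\sqrt n$.
\end{algorithmic}
\end{algorithm}

\section{Main Results}\label{sec:main}

\begin{theorem}[\bf Lower bound]\label{thm:lower}
For every $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ with the following property. Let $m$ and the sampling order be arbitrary, let $S\ge n$, and suppose that
\begin{equation}\label{eq:range}
(1+\tau)\big(1+\tau+\log_+(1/\sigma)\big)\le c_\varepsilon\log(n^2/S).
\end{equation}
Then every solver with $S$ bits satisfies
\begin{equation}
R\ge e^{-\varepsilon(1+\tau)}/Z_T .
\end{equation}
The same bound holds for $\Rl$ in the linear model.
\end{theorem}

For fixed $\tau$ and $\sigma$, condition \eqref{eq:range} holds for large $n$ whenever $S=o(n^2)$. For fixed $\tau$ and $S\le n^{2-\gamma}$ with $\gamma>0$, it allows the noise to decay as a small power of $n$.

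\begin{theorem}[\bf Matching solver]\label{thm:upper}
Fix $\tau_0,\sigma,\varepsilon>0$. There are $\kappa,\rho_0,C_0,n_0>0$ such that the following holds for all $n\ge n_0$ and every order with $T\le\tau_0n$. Algorithm~\ref{alg} can be run with $C_0n\log n$ bits, and satisfies $\Rl\le e^\varepsilon/Z_T$. On the phaseless data it satisfies $R\le e^\varepsilon/Z_T$ whenever $\rho\le\rho_0$.
\end{theorem}

Hence, for fixed $\sigma$, $T=\mathcal O(n)$, and $n\log n\ll S\ll n^2$, the optimal risk in the linear model is $(1+o(1))/Z_T$. The same is true for phase retrieval if $\rho\to0$ after $n\to\infty$. Throughout this range, extra memory has no effect on the limiting risk.

\begin{corollary}[\bf The factor $\log(1/\epsilon)$ is necessary]\label{cor:gap}
For $\gamma,\varepsilon\in(0,1)$ there is $c>0$ such that the following holds for large $n$. If $S\le n^{2-\gamma}$ and $e^{-c\sqrt{\log n}}\le\sigma\le\epsilon\le1$, then a risk of at most $\epsilon^2$, in either model, requires
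\[
T\ge\frac{2\log(1/\epsilon)-\varepsilon}{1+\varepsilon}\,n .
\]
\end{corollary}
\begin{proof}
One may assume $S\ge n$ and $\tau\le2\log(1/\epsilon)$. Then \eqref{eq:range} holds for small $c$. Since $Z_T\le e^\tau$, Theorem~\ref{thm:lower} gives $\epsilon^2\ge e^{-\tau-\varepsilon(1+\tau)}$.
\end{proof}

With unlimited memory and $m=2n+1$, least squares attains $\Rl=\sigma^2$ after $m$ reads. At $\sigma=e^{-c\sqrt{\log n}}$, a solver with $n^{2-\gamma}$ bits needs $\Omega(n\sqrt{\log n})$ reads to do as well. This is a gap of the kind asked for in~\cite{ssv}.

\section{Sampling Orders Compared}\label{sec:orders}

At $\sigma=0$, recursion \eqref{eq:Z} counts words by their last letter. It gives
\[
Z_T=\sum_{d\ge0}n^{-d}\,\#\{\text{distinct subsequences of }(i_1,\dots,i_T)\text{ of length }d\}.
\]
Cyclic strings are known to have the most subsequences~\cite{fhs}, and the same induction works for every $\sigma$.

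\begin{corollary}\label{cor:orders}
For all $m,T,\sigma$, the cyclic order maximizes $Z_T$. If $m/n\to\alpha>1$ and $T/n\to\tau$, then $Z_T\to Z(\tau)$ in probability, where
\begin{align*}
Z(\tau)&=1+\int_0^\tau e^{-(\tau-u)/\alpha}F(Z(u))\,du&&\text{for uniform sampling with replacement,}\\
Z(\tau)&=1+\int_{\max(\tau-\alpha,0)}^\tau F(Z(u))\,du&&\text{for cyclic sampling.}
\end{align*}
As $\sigma\to0$, the first solution tends to $(\alpha e^{(1-1/\alpha)\tau}-1)/(\alpha-1)$. The second tends to a function whose exponential growth rate is the positive root of $\nu=1-e^{-\alpha\nu}$.
\end{corollary}
\begin{proof}
The nonzero values $\ell_t(i)$ are at most $\min(m,t)$ distinct elements of $[t]$. For the cyclic order they are the $\min(m,t)$ largest ones. Since $F$ and $Z_t$ are nondecreasing, the first claim follows by induction.

For a fixed number of equal windows, $|\cI_{r,s}|/n$ converges in probability to the integral of the displayed kernel over window $r$, with $\tau$ replaced by the end of window $s$. For uniform sampling this follows from Chebyshev's inequality, since changing one index changes $|\cI_{r,s}|$ by at most two. So $Z^-$ converges to a left-endpoint discretization of the integral equation. Letting $\kappa\to0$, Gronwall's inequality and Lemma~\ref{lem:sand} give the limit.

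The solutions are continuous in $\sigma$. At $\sigma=0$ the first equation reads $Z'=Z-(Z-1)/\alpha$. The second is a renewal equation, whose growth rate solves $\int_0^\alpha e^{-\nu u}du=1$.
\end{proof}

\begin{table}[h]
\centering
\caption{Largest achievable $\nu$ in the weak-noise limit, computed from Corollary~\ref{cor:orders}}\label{tab:nu}\vspace{.4em}
\begin{tabular}{c|c|c|c|c}
\hline
$m/n$&$2$&$2.3$&$3$&$5$\\\hline
Uniform sampling&$0.500$&$0.565$&$0.667$&$0.800$\\\hline
Cyclic sampling&$0.797$&$0.862$&$0.940$&$0.993$\\\hline
\end{tabular}
\end{table}

Table~\ref{tab:nu} lists some values. At the ratio $m=2.3n$ highlighted in~\cite{staf}, the best solver with uniform sampling needs about $1.5$ times as many reads per digit as the best cyclic one. No order permits $\nu>1$. In particular, the value $\nu=1.5758$ reported in~\cite{staf} for noiseless data is out of reach in the present model, however weak the noise.

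\section{Proof for Theorem~\ref{thm:lower}}\label{sec:proof}

\subsection{Reduction to Rows That Are Read Few Times}

\begin{proposition}\label{prop:window}
There is a universal $c_0>0$ with the following property. In the linear model, suppose that time is cut into $N\ge18$ windows of at most $n/8$ reads, and that each row is read at most $N$ times. Put $L:=N+\log_+(1/\sigma)$, and assume $S\ge n$ and $NL\le c_0\log(n^2/S)$. If the positive numbers $Y_1,\dots,Y_N$ satisfy
\begin{equation}\label{eq:super}
Y_s\ge1+\frac1n\sum_{r=1}^s|\cI_{r,s}|F(Y_r),\qquad 1\le s\le N
\end{equation}
then every solver with $S$ bits has $\Rl\ge(1-e^{-N})/Y_N$.
\end{proposition}

The hypotheses imply $NL\le c_0\log n$. So $n$ may be assumed large whenever needed, both here and in Theorem~\ref{thm:lower}.

To deduce Theorem~\ref{thm:lower}, use the windows of \eqref{eq:Zpm} with $\kappa=\varepsilon/150$. At most $T/N\le\kappa n$ rows are read more than $N$ times. Let $\mathcal H$ be their span. Add to the seed these rows, their noise values, and the projections onto $\mathcal H$ of $\bm h$ and of all other rows. Reads of the revealed rows can then be merged into the next read or into the output map.

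Given the seed, what remains is a linear model on $\mathcal H^\perp$, of dimension $n'\ge(1-\kappa)n$. After rescaling the equations, its noise level is $\sigma\sqrt{n/n'}\ge\sigma$. Its windows have at most $\kappa n\le n'/8$ reads, and $Y_s=Z_s^+$ satisfies its version of \eqref{eq:super}. For small $c_\varepsilon$, Proposition~\ref{prop:window} and Lemma~\ref{lem:sand} yield
\[
\Rl\ge(1-\kappa)(1-e^{-N})/Z_N^+\ge e^{-\varepsilon(1+\tau)/2}/Z_T .
\]

Next, a phaseless solver can be run on the linear data. Take whichever of $\pm\bm z$ is closer to $\bm z_0$, and let $\bm z'$ be its projection onto the ball of radius $2\rho$ around $\bm z_0$. Suppose that $\bm x$ lies in this ball. If ${\rm dist}(\bm z,\bm x)\le4\rho$, then the correct sign is selected, because $6\rho<1$. Otherwise $\|\bm z'-\bm x\|\le4\rho<{\rm dist}(\bm z,\bm x)$. In both cases $\|\bm z'-\bm x\|\le{\rm dist}(\bm z,\bm x)$. The event $\|\bm h\|>2\sqrt n$ contributes $e^{-\Omega(n)}$ to the risk of $\bm z'$. This is negligible, since $Z_T\le e^\tau$ and $\tau^2\le c_\varepsilon\log n$. Theorem~\ref{thm:lower} follows.

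\subsection{Products of Rows}

Let $\bm W_i:=\bm g_i\bm g_i^\T-\bm I_n/n$. A \emph{word} is a sequence $w=(j_1,\dots,j_d)$ of distinct rows. Write $|w|:=d$ and $\bm W_w:=\bm W_{j_1}\cdots\bm W_{j_d}$, with $\bm W_\emptyset:=\bm I_n$. These products are nearly orthogonal, as shown in Appendix~B.

\begin{lemma}\label{lem:words}
Let $(D+2)^2\le n/2$ and $\beta:=e^{(D+2)^2/n}-1\le1$. All coefficients below are deterministic.

\noindent{\rm (a)} Summing over words with $|w|\le D$ and rows $i\notin w$,
\[
\E\Big\|\sum_wc_w\bm W_w\bm h+\sum_{w,i}c_{w,i}\bm W_w\bm g_i\xi_i\Big\|^2\le(1+\beta)\Big(n\sum_w c_w^2n^{-|w|}+\sum_{w,i}c_{w,i}^2n^{-|w|}\Big).
\]
{\rm (b)} Fix a row $j$. Summing over words $(w,j,w')$ with $w'\ne\emptyset$ and $|w|+|w'|\le D$,
\[
\E\Big\|\sum c_{w,w'}\bm W_w\bm W_j\bm W_{w'}\bm g_j\Big\|^2\le\frac Cn\sum c_{w,w'}^2n^{-|w|-|w'|}.
\]
{\rm (c)} Fix a row $j$. Summing over words with $j\notin w$ and $1\le|w|\le D$,
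\[
\E\Big(\sum c_w\bm g_j^\T\bm W_w\bm g_j\Big)^2\le\frac Cn\sum c_w^2n^{-|w|}.
\]
\end{lemma}

The memory constraint is used only in the next proposition, which is proved in Appendix~A. It concerns a product in which each factor is unavailable during the period when it would be needed.

\begin{proposition}[\bf Out-of-order products are unpredictable]\label{prop:key}
Assume the hypotheses of Proposition~\ref{prop:window}, and that every row is read at least once. Let $0\le d<D:=\lceil5L\rceil$, and let $0=\theta_{-1}\le\theta_0\le\dots\le\theta_d=T$ be window boundaries. For $0\le l\le d$, let $\cG_l$ be a set of at most $n$ rows, none of which is read during $(\theta_{l-1},\theta_l]$. Put
\begin{equation}\label{eq:v}
\bm v:=\sum_{\substack{j_0\in\cG_0,\dots,j_d\in\cG_d\\ \text{distinct}}}\bm W_{j_d}\cdots\bm W_{j_1}\bm g_{j_0}\xi_{j_0}.
\end{equation}
Then $\E\|\bm P_\cV\bm v\|^2\le e^{-20L}n$ for every subspace $\cV$ of dimension at most one that is a function of $(M_T,\bm h,\bm\xi,\omega)$.
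\end{proposition}

\subsection{Proof of Proposition~\ref{prop:window}}

Delete the rows that are never read, so that $m\le Nn/8$. Assume $\Rl<\infty$.

\emph{Step 1: The score identity.} Given all pairs $(\bm g_i,b_i)$ and the seed, $\bm h$ has a Gaussian law $\cN(\bm\mu,\bm\Sigma)$. Differentiating its log-density shows that
\[
\bm\zeta:=\bm h-\sigma^{-1}\sum_i\bm g_i\xi_i=\bm\Sigma^{-1}(\bm h-\bm\mu).
\]
So, conditionally on the data and the seed, $\bm\zeta$ has mean zero and $\bm\zeta\bm h^\T$ has mean $\bm I_n$. For any matrix $\bm Q$ whose entries are polynomials in the $\bm g_i$, it follows that
\begin{equation}\label{eq:score}
\E\langle\bm h-\hat{\bm h},\bm Q\bm\zeta\rangle=\E\tr\bm Q .
\end{equation}

\emph{Step 2: The choice of $\bm Q$.} Match a word $w=(j_1,\dots,j_d)$ to the windows, going backward in time. That is, put $s_0:=N$, and define $s_l$ by $j_l\in\cI_{s_l,s_{l-1}}$ as long as $s_{l-1}\ge1$. Call $w$ \emph{live} if all $s_l\ge1$, and \emph{dead} otherwise. For a live word set
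\[
s(w):=s_d,\qquad c_w:=(-1)^d\prod_{l=1}^d\gamma_{s_l},\qquad\text{where }\gamma_s:=\frac1{1+\sigma^2Y_s}.
\]
There are at most $2^{N+d}$ nonincreasing sequences $(s_l)$, and each arises from at most $(n/8)^d$ live words. Hence
\begin{equation}\label{eq:count}
\sum_{w\text{ live},\,|w|=d}n^{-d}\le2^N4^{-d}.
\end{equation}
With $D=\lceil5L\rceil$, take
\[
\bm Q:=\sum_{w\text{ live},\,|w|\le D}c_w\bm W_w .
\]
Every nonempty word has mean zero, so $\E\tr\bm Q=n$.

\emph{Step 3: Expanding $\bm Q\bm\zeta$.} One has $\bm W_i\bm g_i=(\|\bm g_i\|^2-1/n)\bm g_i$, and $c_{(w,i)}=-\gamma_{s(w,i)}c_w$ whenever $(w,i)$ is live. In $\bm Q\bm g_i$, pair the term of $w$ with the term of $(w,i)$. This gives
\[
\bm Q\bm\zeta=\bm p-\sigma^{-1}(\bm u+\bm r_1+\bm r_2+\bm r_3)
\]
where, with $w$ always ranging over live words,
\begin{align*}
\bm p&:=\sum_{|w|\le D}c_w\bm W_w\bm h-\sigma^{-1}\sum_{|w|<D,\ (w,i)\text{ live}}c_w(1-\gamma_{s(w,i)})\bm W_w\bm g_i\xi_i,\\
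\bm u&:=\sum_{|w|<D,\ (w,i)\text{ dead}}c_w\bm W_w\bm g_i\xi_i,\\
\bm r_1&:=\sum_{|w|=D,\ i\notin w}c_w\bm W_w\bm g_i\xi_i,\\
\bm r_2&:=\sum_{|w|<D,\ (w,i)\text{ live}}c_{(w,i)}\big(\|\bm g_i\|^2-1-1/n\big)\bm W_w\bm g_i\xi_i,\\
\bm r_3&:=\sum_{|w|\le D}\ \sum_{i\in w,\ i\text{ not last}}c_w\bm W_w\bm g_i\xi_i .
\end{align*}

\emph{Step 4: The main term.} By Lemma~\ref{lem:words}(a), $\E\|\bm p\|^2\le(1+\beta)nV_N^{(D)}$, where
\[
V_s^{(d)}:=\sum_{|w|\le d}c_w^2n^{-|w|}+\sigma^{-2}\sum_{|w|<d,\ (w,i)\text{ live}}c_w^2(1-\gamma_{s(w,i)})^2n^{-|w|-1}
\]
and words are matched starting from $s_0=s$. Clearly $V_s^{(0)}=1$. Splitting off the first letter gives
\[
V_s^{(d)}\le1+\frac1n\sum_{r=1}^s|\cI_{r,s}|\Big(\gamma_r^2V_r^{(d-1)}+\sigma^{-2}(1-\gamma_r)^2\Big).
\]
Since $\gamma_r^2Y_r+\sigma^{-2}(1-\gamma_r)^2=F(Y_r)$, induction and \eqref{eq:super} yield $V_s^{(d)}\le Y_s$. Thus $\E\|\bm p\|^2\le(1+\beta)nY_N$.

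\emph{Step 5: The remainders.} Terms that carry different $\xi_i$ are orthogonal, and $|c_w|\le1$. Lemma~\ref{lem:words}(a) and \eqref{eq:count} give $\E\|\bm r_1\|^2\le2m2^N4^{-D}$. The norm of $\bm g_i$ is independent of its direction, and $\E[\|\bm g_i\|^2(\|\bm g_i\|^2-1-1/n)^2]\le C/n$. So the same lemma gives $\E\|\bm r_2\|^2\le C2^N$. By Lemma~\ref{lem:words}(b),
\[
\E\|\bm r_3\|^2\le\frac Cn\sum_{w\text{ live}}|w|\,n^{1-|w|}\le C2^N .
\]
For small $c_0$, each of the three bounds is at most $e^{-4L}n$.

\emph{Step 6: The dead words.} Group the terms of $\bm u$ by the sequence $(s_0,\dots,s_d)$ of $w$. Within a group, $c_w$ is constant, and the sum runs over all distinct $j_l\in\cI_{s_l,s_{l-1}}$ and $i\in\cI_{0,s_d}$. Split $\cI_{0,s_d}$ into at most $N$ sets of size at most $n$.

Rows in $\cI_{0,s_d}$ are not read in windows $1,\dots,s_d$, and rows in $\cI_{s_l,s_{l-1}}$ are not read in windows $s_l+1,\dots,s_{l-1}$. Each piece is therefore a multiple of a vector \eqref{eq:v}, with $\theta_l$ the end of window $s_{d-l}$, and with a coefficient in $[-1,1]$. There are at most $N2^{N+D}\le e^{5L}$ pieces. For $\cV:={\rm span}(\bm h-\hat{\bm h})$, Proposition~\ref{prop:key} gives $\E\|\bm P_\cV\bm u\|^2\le e^{-4L}n$.

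Finally, apply the Cauchy-Schwarz inequality to \eqref{eq:score}, and use $\sigma^{-1}e^{-2L}\le e^{-2N}$. This gives
\[
1\le\sqrt{\Rl}\,\Big(\sqrt{(1+\beta)Y_N}+4e^{-2N}\Big).
\]
Since $Y_N\ge1$ and $\beta\le e^{-2N}$, the proposition follows. \qed

\section{Concluding Remarks}

Recursion \eqref{eq:Z} gives the optimal error of every solver that reads one Gaussian equation at a time with subquadratic memory. It shows that order $n\log(1/\epsilon)$ reads are necessary, identifies the best constant, and shows that cyclic sampling is strictly faster than sampling with replacement in the weak-noise limit.

The lower bound has three limitations. The order must not depend on the data, so greedy selection rules and the fully adaptive version of the question in~\cite{ssv} are not covered. The noise must be positive, because it enters the score identity. Finally, condition \eqref{eq:range} confines the result to $T=\mathcal O(n\sqrt{\log n})$. Removing any of these restrictions is left open.

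\section*{Appendix A: Proof of Proposition~\ref{prop:key}}

For a set $X$ of rows, let $\bm A_X$ be the matrix with rows $\bm g_i^\T$, $i\in X$, and put
\[
\bm W_X:=\sum_{i\in X}\bm W_i=\bm A_X^\T\bm A_X-(|X|/n)\bm I_n .
\]
By \cite[Corollary 5.35]{vershynin}, if $|X|\le n$, then with probability at least $1-2e^{-nt^2/2}$ all singular values of $\bm A_X$ lie within $\sqrt{|X|/n}+t$ of $1$. The first lemma says that a short description of $\bm A_X$ helps to predict $\bm W_X\bm f$ only through a few components of $\bm f$.

\begin{lemma}\label{lem:ext}
Let $|X|\le n$ and $1\le J\le n$, with $n$ large. Let $\Omega$ be an event determined by $\bm A_X$, of probability at least $e^{-J^2}$. There is a subspace $\cU$ of dimension at most $J$ such that, for all vectors $\bm f$ and all subspaces $\cV$ of dimension at most $J$,
\[
\E\big[\|\bm P_\cV\bm W_X\bm P_{\cU^\perp}\bm f\|^2\,\mathbf 1_{\{\|\bm A_X\|\le3\}}\,\big|\,\Omega\big]\le C_1(J/n)\|\bm f\|^2
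\]
where $C_1$ is universal.
\end{lemma}
\begin{proof}
Suppose not. Taking $\cU={\rm span}(\bm f_1,\dots,\bm f_{k-1})$ for $k=1,\dots,J$, one finds orthonormal vectors $\bm f_k$ and subspaces $\cV_k$ that violate the bound. Put $\Phi(\bm A_X)^2:=\sum_k\|\bm P_{\cV_k}\bm W_X\bm f_k\|^2$. Then
\[
\E[\Phi^2\mathbf 1_{\{\|\bm A_X\|\le3\}}\,|\,\Omega]>C_1J^2/n .
\]
For unit vectors $\bm e,\bm f$ one has $\E(\bm e^\T\bm W_X\bm f)^2\le2/n$, so $\E\Phi^2\le2J^2/n$. Since the $\bm f_k$ are orthonormal, $\Phi$ is $6$-Lipschitz in the Frobenius norm on the convex set $\{\|\bm A_X\|\le3\}$. Compose it with the projection onto this set to get a globally $6$-Lipschitz function $\tilde\Phi$. Its median is at most $3J/\sqrt n$. Gaussian concentration gives $\Pr(\tilde\Phi>3J/\sqrt n+t)\le e^{-nt^2/72}$. Conditionally on $\Omega$, this tail is at most $\min(1,e^{J^2-nt^2/72})$. Integrating yields $\E[\tilde\Phi^2\,|\,\Omega]\le CJ^2/n$, a contradiction for large $C_1$.
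\end{proof}

\emph{Step 1: Segments and atoms.} Let $\delta:=e^{-C_2L}$, where the universal constant $C_2\ge2$ is chosen at the end. Cut the windows into \emph{segments} of at most $\delta n/N$ reads, with $q\le N^2/\delta$ segments in total. The \emph{pattern} of a row is the set of segments in which it is read. It is nonempty and has at most $N$ elements, so there are at most $K:=(q+1)^N$ patterns. Put $J:=\lceil\sqrt{2qS}\rceil$. If $c_0$ is small in terms of $C_2$, then
\[
n^{-1/2}\le\delta\le4^{-N},\qquad D\le\log n,\qquad K\le n,\qquad J\le n .
\]

Partition $\cG_l$ according to patterns, and call the classes the \emph{atoms of level $l$}. For an atom $X$, let $\cN(X)$ be the set of all rows read in some segment of its pattern. Then $X\subseteq\cN(X)$ and $|\cN(X)|\le\delta n$. Write $Y\nsim X$ if $Y$ is an atom of the level just below that of $X$ and the two patterns are disjoint.

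Call $(j_0,\dots,j_l)\in\cG_0\times\dots\times\cG_l$ \emph{separated} if the patterns of its entries are pairwise disjoint. Let $\bm v_l$ be the sum of $\bm W_{j_l}\cdots\bm W_{j_1}\bm g_{j_0}\xi_{j_0}$ over the separated tuples. At most $D^2\delta n^{d+1}$ tuples in \eqref{eq:v} are not separated, so Lemma~\ref{lem:words}(a) gives
\begin{equation}\label{eq:sep}
\E\|\bm v-\bm v_d\|^2\le2D^2\delta n .
\end{equation}
For an atom $X$ of level $l\ge1$, let $\bm f_X$ be the part of $\bm v_{l-1}$ that comes from tuples with no entry in $\cN(X)$. Then $\bm v_l=\sum_X\bm W_X\bm f_X$, and $\E\|\bm f_X\|^2\le2n$.

\emph{Step 2: What the solver knows about an atom.} Let $X$ have level $l$. Let $\cF_X$ be generated by $(\bm h,\bm\xi,\omega)$, the vectors $\bm g_i$ with $i\notin X$, and the states at the segment boundaries up to time $\theta_{l-1}$. Three facts are needed.
\begin{enumerate}
\item[(i)] No row of $X$ is read during $(\theta_{l-1},\theta_l]$. So the boundary states up to time $\theta_l$ are also $\cF_X$-measurable. So is $\bm f_X$, if $l\ge1$.
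\item[(ii)] Once $(\bm h,\bm\xi,\omega)$ and the other rows are fixed, the sequence of recorded states is a function of $\bm A_X$ with at most $2^{qS}$ values. Given $\cF_X$, the matrix $\bm A_X$ is therefore Gaussian conditioned on the fiber $\Omega_X$ of the observed value. The Gaussian measure of $\Omega_X$ is at least $e^{-J^2}$, except with probability at most $2^{qS}e^{-J^2}\le e^{-n}$.
\item[(iii)] A matrix lies in $\Omega_X$ exactly when it makes each segment in the pattern of $X$, up to time $\theta_{l-1}$, lead from its recorded initial state to its recorded final state. So $\Omega_X$ depends only on $(\bm h,\bm\xi,\omega)$, the recorded states, and the rows in $\cN(X)\setminus X$.
\end{enumerate}

For $l\ge1$, let $\cU_X$ be the subspace that Lemma~\ref{lem:ext} assigns to $\Omega_X$, or $\{\bm0\}$ if $\Omega_X$ is too small. To make the choice measurable, take the first subspace with a rational basis that satisfies the lemma with $2C_1$; one exists by continuity. Put $\bm P_X:=\bm P_{\cU_X}$, and split $\bm W_X\bm f_X$ into
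\[
\bm\phi_X:=\bm W_X(\bm I_n-\bm P_X)\bm f_X\qquad\text{and}\qquad\bm k_X:=\bm W_X\bm P_X\bm f_X .
\]
At level $0$, put $\bm\phi_X:=\sum_{i\in X}\bm g_i\xi_i$ and $\bm k_X:=\bm0$.

Let $\cE$ be the event on which all $\Omega_X$ have measure at least $e^{-J^2}$, all $\|\bm A_{\cG_l}\|\le3$, and $\|\bm A_\cR\bm A_\cR^\T-\bm I\|\le8\sqrt\delta$ for the row set $\cR$ of every segment. Then $\Pr(\cE^c)\le e^{-\sqrt n/4}$. For every $\cF_X$-measurable subspace $\cV'$ of dimension at most $J$,
\begin{equation}\label{eq:fresh}
\E\big[\mathbf 1_\cE\|\bm P_{\cV'}\bm\phi_X\|^2\big]\le CJ .
\end{equation}
For $l\ge1$, this is Lemma~\ref{lem:ext} applied conditionally on $\cF_X$. For $l=0$, it holds because $\bm A_X$ is independent of $\cF_X$.

It remains to show that the parts $\bm k_X$ are small. Let $\bm B_X$ be $\bm A_X$ stacked on top of $\sqrt{|X|/n}\,\bm I_n$, and define
\[
e_X:=\|\bm B_X\bm P_X\bm f_X\|,\qquad e_l^2:=\sum_{X\text{ of level }l}e_X^2\quad(l\ge1),\qquad e_0:=0 .
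\]
For an atom $X$ of level $l\ge1$ one has
\begin{equation}\label{eq:fdec}
\bm f_X=\sum_{Y\nsim X}\bm\phi_Y+\sum_{Y\nsim X}\bm k_Y-\bm\Delta_X
\end{equation}
where $\bm\Delta_X$ is the part of $\bm v_{l-1}$ that comes from tuples with $j_{l-1}\notin\cN(X)$ and some other entry in $\cN(X)$. The next two steps bound the last two terms. Sums over $X$ run over the atoms of level $l$.

\emph{Step 3: The term $\bm\Delta_X$.} Lemma~\ref{lem:words}(a) gives $\E\|\bm\Delta_X\|^2\le2D\delta n$. Fix $j\in X$, and split $\bm g_j^\T\bm\Delta_X$ into three sums.
\begin{itemize}
\item The tuples that avoid $j$ give a vector independent of $\bm g_j$. Their sum has second moment at most $2D\delta$.
\item The tuples with $j_0=j$ contribute at most $C/n$, by Lemma~\ref{lem:words}(c).
\item In the other tuples, $j$ occupies one of at most $D$ interior positions. Different values of $j_0$ give orthogonal terms. For fixed $j_0$, transpose, average over $\bm g_{j_0}$, and apply Lemma~\ref{lem:words}(b), to get at most $CD/n^2$. The total is at most $CD/n$.
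\end{itemize}
Summing over $j\in\cG_l$ yields
\begin{equation}\label{eq:Delta}
\sum_X\E\|\bm B_X\bm\Delta_X\|^2\le CD\delta n .
\end{equation}

\emph{Step 4: The terms $\bm k_Y$.} The claim is that, on $\cE$,
\begin{equation}\label{eq:known}
\sum_X\Big\|\bm B_X\sum_{Y\nsim X}\bm k_Y\Big\|^2\le Ce_{l-1}^2 .
\end{equation}
It is essential that the constant does not depend on the number of atoms. The case $l=1$ is trivial, so let $l\ge2$.

Let $\bm y\in\mathbb R^m$ equal $\bm A_Y\bm P_Y\bm f_Y$ on each atom $Y$ of level $l-1$, and zero elsewhere. For a set $\cQ$ of segments, let $\cR=\cR(\cQ)$ consist of the rows of $\cG_{l-1}\cup\cG_l$ whose pattern contains $\cQ$. Let $\bm k_\cQ$ and $e_\cQ^2$ be the sums of $\bm k_Y$ and of $e_Y^2$ over the atoms $Y\subseteq\cR$ of level $l-1$. By the Cauchy-Schwarz inequality,
\[
\|\bm y_\cR\|\le e_\cQ,\qquad \|\bm k_\cQ-\bm A_\cR^\T\bm y_\cR\|\le\sqrt{|\cR|/n}\;e_\cQ .
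\]
Put
\[
H_\cQ:=\|\bm A_\cR\bm k_\cQ-\bm y_\cR\|^2+(|\cR|/n)\|\bm k_\cQ\|^2 .
\]
On $\cE$ one has $H_\emptyset\le Ce_{l-1}^2$. If $\cQ\ne\emptyset$, then all rows of $\cR$ are read in a single segment, and so $H_\cQ\le C\delta e_\cQ^2$.

Now let $\cQ$ run over the subsets of the pattern of $X$. Inclusion-exclusion gives
\[
\sum_{Y\nsim X}\bm k_Y=\sum_\cQ(-1)^{|\cQ|}\bm k_\cQ .
\]
The pattern is nonempty, so $\sum_\cQ(-1)^{|\cQ|}=0$. Hence, for $j\in X$,
\[
\bm g_j^\T\sum_{Y\nsim X}\bm k_Y=\sum_\cQ(-1)^{|\cQ|}(\bm g_j^\T\bm k_\cQ-y_j).
\]
Each pattern has at most $2^N$ subsets. The left side of \eqref{eq:known} is therefore at most
\[
2H_\emptyset+2^{N+1}\sum_{\cQ\ne\emptyset}H_\cQ\le C(1+4^N\delta)e_{l-1}^2
\]
which proves the claim.

\emph{Step 5: The recursion.} Since $\bm B_X^\T\bm B_X=\bm W_X+2(|X|/n)\bm I_n$, one has
\[
e_X^2=\langle\bm B_X\bm P_X\bm f_X,\bm B_X\bm f_X\rangle-\langle\bm f_X,\bm P_X\bm\phi_X\rangle .
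\]
Let $\cV_X:=\bm B_X^\T\bm B_X\,\cU_X$, and note that $\|\bm B_X\|^2\le10$ on $\cE$. Substitute \eqref{eq:fdec} into $\bm B_X\bm f_X$, sum over $X$, and use \eqref{eq:known} together with $ab\le(a^2+b^2)/2$. On $\cE$ this gives
\[
e_l^2\le Ce_{l-1}^2+C\sum_X\|\bm B_X\bm\Delta_X\|^2+C\sum_X\|\bm f_X\|\Big(\|\bm P_X\bm\phi_X\|+\sum_{Y\nsim X}\|\bm P_{\cV_X}\bm\phi_Y\|\Big).
\]

The subspace $\cU_X$ is $\cF_X$-measurable. By (iii), $\cV_X$ depends only on $(\bm h,\bm\xi,\omega)$, the rows in $\cN(X)$, and the boundary states up to $\theta_{l-1}$. If $Y\nsim X$, then $Y$ is disjoint from $\cN(X)$. So (i), applied to $Y$, shows that $\cV_X$ is $\cF_Y$-measurable. Thus \eqref{eq:fresh} applies to every projection above. With \eqref{eq:Delta} and $\E\|\bm f_X\|^2\le2n$, one obtains
\[
\E[\mathbf 1_\cE e_l^2]\le C\,\E[\mathbf 1_\cE e_{l-1}^2]+CD\delta n+CK^2\sqrt{nJ}.
\]

\emph{Step 6: Conclusion.} Summing over the atoms of level $d$, one has $\bm v_d=\sum_X(\bm\phi_X+\bm k_X)$, and $\|\sum_X\bm k_X\|\le4e_d$ on $\cE$. By (i), the subspace $\cV$ of the proposition is $\cF_X$-measurable for each of these atoms, so \eqref{eq:fresh} applies to it. The triangle inequality gives $\E\|\bm v_d\|^4\le(Cn)^{4D}$, whence $\E[\mathbf 1_{\cE^c}\|\bm v_d\|^2]\le1$. Combining these bounds with \eqref{eq:sep} and Step~5,
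\[
\E\|\bm P_\cV\bm v\|^2\le C^D\big(\delta+K^2\sqrt{J/n}\big)n
\]
where $C$ does not depend on $C_2$. Choose $C_2$ so that $C^D\delta\le e^{-20L}/2$. The other term satisfies $C^DK^2\sqrt{J/n}\le e^{C_3NL}(S/n^2)^{1/4}$ for a universal $C_3$. It is at most $e^{-20L}/2$ once $c_0$ is small. \qed

\section*{Appendix B: Proofs of Lemmas~\ref{lem:sand} and~\ref{lem:words}}

\begin{proof}[Proof of Lemma~\ref{lem:sand}]
By induction, $Z_{s-1}^-\le Z_s^-\le(1+\kappa)Z_{s-1}^-$. If time $t$ lies in window $r$, then $Z_{t-1}$ lies between the values of $Z$ at the ends of windows $r-1$ and $r$. A second induction then places the value of $Z$ at the end of window $s$ in $[Z_s^-,Z_s^+]$. For the upper bound, one uses that $z-aF(z)$ is increasing when $a<1$.

Let $\varrho_s:=Z_s^+/Z_s^-\ge1$. Since $F(az)\le aF(z)$ for $a\ge1$, and $(1+\kappa)/(1-\kappa)\le1+3\kappa$,
\[
\varrho_s\le(1+3\kappa)\sum_{r=0}^s\pi_r\varrho_r,\qquad \pi_0:=\frac1{Z_s^-},\quad\pi_r:=\frac{|\cI_{r,s}|F(Z_{r-1}^-)}{nZ_s^-}\quad(r\ge1).
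\]
The weights sum to one, and $\pi_r\le\kappa$ for $r\ge1$. Put $p:=\lfloor1/(2\kappa)\rfloor$ and $\bar\varrho_s:=\max_{r\le s}\varrho_r$, with $\bar\varrho_s:=1$ for $s\le0$. The last $p$ windows carry weight at most $1/2$, so $\bar\varrho_s\le(1+3\kappa)(\bar\varrho_s+\bar\varrho_{s-p})/2$. This gives $\bar\varrho_s\le e^{7\kappa}\bar\varrho_{s-p}$. Finally, $\lceil N/p\rceil\le10(1+\tau)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:words}]
The $\bm W_i$ are independent and centered, and
\[
\E[(\bm W_i)_{ab}(\bm W_i)_{ce}]=(\delta_{ac}\delta_{be}+\delta_{ae}\delta_{bc})/n^2 .
\]
Consider a contraction $\bm X$ of $d\le D$ distinct matrices $\bm W_i$ that has $2f\le4$ free indices. It is described by a perfect matching $\mathcal M$ of $2d+2f$ index positions. Let $\bm\delta_{\mathcal M}$ be the corresponding product of Kronecker deltas. Contractions that use different sets of rows are orthogonal. For the same set of rows,
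\[
\E\langle\bm X,\bm X'\rangle=n^{-2d}\sum_\chi\langle\bm\delta_{\mathcal M},\bm\delta_{\chi\mathcal M'}\rangle\ge0
\]
where $\chi$ runs over the $2^d$ ways of swapping the two positions of some of the matrices. By Wick's formula, with $\bm a\sim\cN(\bm0,\bm I_n)$, the sum over \emph{all} matchings is
\[
\sum_{\mathcal M''}\langle\bm\delta_{\mathcal M},\bm\delta_{\mathcal M''}\rangle=\E\|\bm a\|^{2(d+f)}=\prod_{k=0}^{d+f-1}(n+2k)\le(1+\beta)n^{d+f}.
\]
Suppose that, in a family $(\bm X_u)$, each matching equals $\chi\mathcal M_u$ for at most $\mu$ pairs $(\chi,u)$. Bounding the Gram matrix by its row sums gives
\begin{equation}\label{eq:gram}
\E\Big\|\sum_uc_u\bm X_u\Big\|_F^2\le\mu(1+\beta)n^f\sum_uc_u^2n^{-d_u}.
\end{equation}
Following a path from a free index recovers both a word and its swaps. So $\mu=1$ for the families $\bm W_w$ and $\bm W_w\otimes\bm W_{w'}$. For $\bm W_w\bm W_{w'}$ and $\bm W_w\bm W_{w'}^\T$, one must also choose where to cut the path, so $\mu\le D+1$. For $\tr\bm W_{w'}$ and $\bm W_w\tr\bm W_{w'}$ with $w'\ne\emptyset$, one must choose a starting position on the cycle, so $\mu\le2D$.

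Part (a) follows from \eqref{eq:gram} with $f=\mu=1$, after averaging over $\bm h$, $\bm\xi$, and the final vector $\bm g_i$. Part (c) follows from the bound $\E(\bm g_j^\T\bm X\bm g_j)^2\le n^{-2}(2\|\bm X\|_F^2+(\tr\bm X)^2)$ for a fixed matrix $\bm X$.

For (b), write
\[
\bm W_w\bm W_j\bm W_{w'}\bm g_j=\bm W_w\bm g_j(\bm g_j^\T\bm W_{w'}\bm g_j)-\bm W_w\bm W_{w'}\bm g_j/n
\]
and put $\Sigma:=\sum c_{w,w'}^2n^{-|w|-|w'|}$. The second terms contribute at most $CD\Sigma/n^2$. The first terms form a cubic in $\bm g_j$ with coefficient tensor $\bm X=\sum c_{w,w'}\bm W_w\otimes\bm W_{w'}$. By Wick's formula, its second moment over $\bm g_j$ is at most $n^{-3}(6\|\bm X\|_F^2+3\sum_{k=1}^3\|\bm X_k\|_F^2)$. Here the $\bm X_k$ are the three partial traces, with terms $\bm W_w\bm W_{w'}$, $\bm W_w\bm W_{w'}^\T$, and $\bm W_w\tr\bm W_{w'}$. By \eqref{eq:gram}, the expectation is at most $Cn^{-3}(n^2+Dn)\Sigma\le C\Sigma/n$.
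\end{proof}

\section*{Appendix C: Proof for Theorem~\ref{thm:upper}}

By Lemma~\ref{lem:sand}, choose $\kappa$ so that $Z_T\le e^{\varepsilon/2}Z_N^-$. Delete the unread rows. Implied constants below may depend on $\tau_0,\sigma,\kappa$; in particular $N=\mathcal O(1)$ and $m=\mathcal O(n)$.

Consider first the linear model with exact arithmetic. Put $F_r:=F(Z_{r-1}^-)$, $\gamma_r:=F_r/Z_{r-1}^-$, and $\bm e_s:=Z_s^-(\bm h-\hat{\bm h}_s)$. Let $\lambda_{i,r}$ be the value assigned to $\lambda_i$ in window $r$, and $\lambda_{i,r}^{\rm old}$ the value it replaces. Algorithm~\ref{alg} is equivalent to
\begin{align}
\bm e_s&=\bm h-\sum_{r=1}^s\sum_{i\in\cI_{r,s}}\big(\lambda_{i,r}\bm g_i-\gamma_r\bm e_{r-1}/n\big),\label{eq:e}\\
\lambda_{i,r}&=\gamma_r\big(\bm g_i^\T\bm e_{r-1}+\lambda_{i,r}^{\rm old}\big)+\sigma F_r\xi_i .\label{eq:lam}
\end{align}
For a set $\mathcal J$ of excluded rows, define
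\[
\bm p_s^{\mathcal J}:=\bm h-\sum_{r=1}^s\sum_{i\in\cI_{r,s}\setminus\mathcal J}\big(\gamma_r\bm W_i\bm p_{r-1}^{\mathcal J\cup\{i\}}+\sigma F_r\bm g_i\xi_i\big).
\]
Put $\bm p_s:=\bm p_s^\emptyset$ and $\lambda_{i,r}^*:=\gamma_r\bm g_i^\T\bm p_{r-1}^{\{i\}}+\sigma F_r\xi_i$. The vector $\bm p_s$ expands into words of length at most $N$. Since $\gamma_r^2Z_{r-1}^-+\sigma^2F_r^2=F_r$, the induction of Step~4 in Section~5.3 gives $\E\|\bm p_s\|^2\le(1+\mathcal O(1/n))nZ_s^-$.

The pair $(\bm p,\lambda^*)$ nearly solves \eqref{eq:e} and \eqref{eq:lam}. Indeed, Lemma~\ref{lem:words}(a) gives $\E\|\bm p_r-\bm p_r^{\{i\}}\|^2=\mathcal O(1)$, so the residual in \eqref{eq:e} has second moment $\mathcal O(1)$. For \eqref{eq:lam}, consider $\bm g_i^\T(\bm p_{r-1}-\bm p_{r-1}^{\{i\}})$. If row $i$ has not been read before window $r$, this is zero. Otherwise, let $r'$ be the last earlier window that reads it. The terms whose first letter is $i$ sum to
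\[
-\|\bm g_i\|^2\lambda_{i,r'}^*+\gamma_{r'}\bm g_i^\T\bm p_{r'-1}^{\{i\}}/n
\]
which differs from $-\lambda_{i,r'}^*$ by a quantity with second moment $\mathcal O(1/n)$. The remaining terms have second moment $\mathcal O(1/n)$ by Lemma~\ref{lem:words}(b) and (c), as in Step~3 of Appendix~A. So the residuals in \eqref{eq:lam} have total second moment $\mathcal O(1)$.

Except on an event of probability $e^{-\Omega(n)}$, the matrix of all rows $\bm g_i^\T$ has norm $\mathcal O(1)$. Outside that event, each of the $N$ steps is a linear map of norm $\mathcal O(1)$, so residuals are amplified by at most $\mathcal O(1)$. The final projection does not increase the error when $\|\bm h\|\le2\sqrt n$, and it makes the exceptional events negligible. Therefore $\Rl\le(1+o(1))/Z_N^-$.

The same stability shows that rounding each stored number to accuracy $n^{-10}$, and clipping it at $n^{10}$, changes the risk by $o(1)$. There are $\mathcal O(n)$ stored numbers, so $\mathcal O(n\log n)$ bits suffice.

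With phaseless data, $\hat b_i=b_i$ unless $|\bm a_i^\T\bm z_0|\le\rho|b_i|$, and always $|\hat b_i-b_i|\le2|b_i|$. Since $\bm a_i^\T\bm z_0$ is standard Gaussian and $\E b_i^4=\mathcal O(1)$, it follows that $\E\|\hat{\bm b}-\bm b\|^2/n\to0$ as $\rho\to0$, uniformly in $n$. By stability once more, $R\le e^\varepsilon/Z_T$ for small $\rho$ and large $n$. \qed

\begin{thebibliography}{99}\small
\bibitem{staf} G. Wang, G. B. Giannakis, and J. Chen, ``Solving large-scale systems of random quadratic equations via stochastic truncated amplitude flow,'' arXiv:1610.09540, 2016.
\bibitem{twf} Y. Chen and E. J. Cand\`es, ``Solving random quadratic systems of equations is nearly as easy as solving linear systems,'' \emph{Comm. Pure Appl. Math.}, vol. 70, 2017.
\bibitem{taf} G. Wang, G. B. Giannakis, and Y. C. Eldar, ``Solving systems of random quadratic equations via truncated amplitude flow,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, 2018.
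\bibitem{tv} Y. S. Tan and R. Vershynin, ``Phase retrieval via randomized Kaczmarz: Theoretical guarantees,'' \emph{Inf. Inference}, vol. 8, 2019.
\bibitem{jg} H. Jeong and C. S. G\"unt\"urk, ``Convergence of the randomized Kaczmarz method for phase retrieval,'' preprint, 2017.
\bibitem{sv} T. Strohmer and R. Vershynin, ``A randomized Kaczmarz algorithm with exponential convergence,'' \emph{J. Fourier Anal. Appl.}, vol. 15, 2009.
\bibitem{cmw} M. Celentano, A. Montanari, and Y. Wu, ``The estimation error of general first order methods,'' in \emph{Proc. COLT}, 2020.
\bibitem{dem} M. Derezi\'nski, E. N. Epperly, and R. A. Meyer, ``The matrix-vector complexity of $Ax=b$,'' arXiv:2602.04842, 2026.
\bibitem{raz} R. Raz, ``Fast learning requires good memory: A time-space lower bound for parity learning,'' in \emph{Proc. FOCS}, 2016.
\bibitem{ssv} V. Sharan, A. Sidford, and G. Valiant, ``Memory-sample tradeoffs for linear regression with small error,'' in \emph{Proc. STOC}, 2019; arXiv:1904.08544.
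\bibitem{dks} Y. Dagan, G. Kur, and O. Shamir, ``Space lower bounds for linear prediction in the streaming model,'' in \emph{Proc. COLT}, 2019.
\bibitem{oai} OpenAI, ``Memory and precision in noiseless Gaussian regression,'' preprint, \url{github.com/openai/math}, Sept. 2026.
\bibitem{ltwy} X. Lyu, A. Tal, H. Wu, and J. Yang, ``Tight time-space lower bounds for constant-pass learning,'' arXiv:2310.08070, 2023.
\bibitem{dh} R. Dudeja and D. Hsu, ``Statistical-computational trade-offs in tensor PCA and related problems via communication complexity,'' arXiv:2204.07526, 2022.
\bibitem{am} N. Alon and W. Maass, ``Meanders and their applications in lower bounds arguments,'' \emph{J. Comput. Syst. Sci.}, vol. 37, 1988.
\bibitem{bjs} P. Beame, T. S. Jayram, and M. Saks, ``Time-space tradeoffs for branching programs,'' \emph{J. Comput. Syst. Sci.}, vol. 63, 2001.
\bibitem{gl} R. D. Gill and B. Y. Levit, ``Applications of the van Trees inequality: A Bayesian Cram\'er-Rao bound,'' \emph{Bernoulli}, vol. 1, 1995.
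\bibitem{nw} N. Nisan and A. Wigderson, ``Rounds in communication complexity revisited,'' \emph{SIAM J. Comput.}, vol. 22, 1993.
\bibitem{blm} M. Bayati, M. Lelarge, and A. Montanari, ``Universality in polytope phase transitions and message passing algorithms,'' \emph{Ann. Appl. Probab.}, vol. 25, 2015.
\bibitem{swamp} A. Manoel, F. Krzakala, E. W. Tramel, and L. Zdeborov\'a, ``Swept approximate message passing for sparse estimation,'' in \emph{Proc. ICML}, 2015.
\bibitem{opamp} R. Rossetti, B. Nazer, and G. Reeves, ``Linear operator approximate message passing (OpAMP),'' preprint, 2024.
\bibitem{fhs} A. Flaxman, A. W. Harrow, and G. B. Sorkin, ``Strings with maximally many distinct subsequences and substrings,'' \emph{Electron. J. Combin.}, vol. 11, 2004.
\bibitem{vershynin} R. Vershynin, ``Introduction to the non-asymptotic analysis of random matrices,'' arXiv:1011.3027, 2010.
\end{thebibliography}
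\end{document}
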